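# A Short Proof of the Curvature-Adaptive Minimax Rate for Continuous Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the minimax theorem of Namkoong, Scheinfeld, Xu, and Zheng for policy evaluation with a $d$-dimensional continuous treatment. The theorem identifies the mean-squared error $n^{-1}\vee n^{-4/(d+4)}r^{2d/(d+4)}$ on two classes with curvature radius $r$. One Gaussian-shaped perturbation, specified by its height and curvature, proves the lower bound for both classes and on both sides of the parametric transition. In the upper bound, a deterministic inequality for stabilized least squares replaces matrix concentration. The argument holds at every sample size and uses only second moments. We also show that the original sub-Gaussian hypothesis cannot be read as a marginal bound, because the rate is then false.

## 1 Introduction

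Suppose that a policy assigns a continuous treatment, and that a first-stage fit captures the outcome regression up to an error of curvature $r$. Namkoong, Scheinfeld, Xu, and Zheng (NSXZ below) showed that the minimax mean-squared error for the policy value has order

$$\mathfrak R_{n,d}(r)=n^{-1}\vee n^{-4/(d+4)}r^{2d/(d+4)}. \tag{1.1}$$

Their result consists of a uniform upper bound for a doubly robust estimator and matching bounds in two models. The reference regression is known in one model and is a population projection in the other.

Their lower bound treats the two terms of (1.1) separately. A constant shift gives the first. A compactly supported bump gives the second, provided $r$ is large enough for the bump to fit in the domain. Both constructions are then repeated in the projection model.

We use a single function. With $t$ the policy action, set

$$w(a)=\tau\exp\Big\{-\frac{r|a-t|^2}{2\tau}\Big\},\qquad \tau=\mathfrak R_{n,d}(r)^{1/2}. \tag{1.2}$$

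It has height $\tau$ and curvature at most $r$. For a treatment $A$ uniform on $[-1,1]^d$,

$$\mathbb E\,w(A)^2\le\tau^2\min\{1,(\tau/r)^{d/2}\}=1/n. \tag{1.3}$$

Hence $n$ observations cannot reliably distinguish $w$ from $-w$, and an error of order $\tau$ is unavoidable. Nothing requires $w$ to fit in the domain. As $r\downarrow0$ it flattens into the constant $n^{-1/2}$, so the parametric transition needs no separate argument.

### 1.1 Contributions

We prove Theorems 3.6–3.8 of NSXZ without using any of their results. The proof is simpler in three respects.

(i) *One perturbation.* The pair $\pm w$ replaces four two-point constructions. The lower bound involves no division into regimes, no support condition, and no threshold on $n$. For the known reference, its constant is explicit and independent of $d$.

(ii) *The same perturbation under projection.* On the cube, $w$ is uniformly within $O(r)$ of a constant. Projection reproduces constants, so it changes the curvature of $w$ by only $O(r)$.

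(iii) *No concentration inequality.* One deterministic bound controls the pilot coefficient whether or not the empirical Gram matrix is well conditioned. Its second moment then follows from the variance of a sample mean. This also replaces sub-Gaussian tails by second moments.

The tools are Taylor's formula, the Cauchy–Schwarz and Jensen inequalities, and Gaussian integrals.

### 1.2 Related work

The closest work is NSXZ, whose proof is the only one we know that covers both models uniformly in $r$. The classes, the rate, and the bias identity are theirs. Lemma A.1 repeats their bias–variance calculation under a Taylor-remainder condition of the kind used by Sacks and Ylvisaker (1978). The estimator goes back to Kallus and Zhou (2018); see also Kallus and Uehara (2020).

For fixed $r$, the exponent and the bump construction are classical (Stone, 1980; Tsybakov, 2009). So are two-point risk bounds based on the Hellinger affinity (Le Cam, 1973; Hasminskii and Ibragimov, 1975). Our derivation of (A.5) is the squared-error form of a standard manipulation, found for example in Derumigny and Schmidt-Hieber (2023, proof of Lemma 3.1).

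Donoho and Liu (1991) showed that a hardest pair determines the rate for linear functionals on convex classes. Their theory explains why one pair should suffice, but leaves a modulus of continuity to be computed. Young (2026) gives an elementary van Trees argument for pointwise regression with much sharper constants than ours. His theorem concerns a fixed radius as $n\to\infty$ and does not treat projection classes. Our contribution is the use of (1.2) across all radii and both models, together with the pilot inequality (A.6).

**Organization.** Section 2 defines the estimator and Section 3 states the results. Appendices A.1–A.4 prove the minimax theorem. Appendix A.5 examines two of its hypotheses.

## 2 Setup and estimator

The data are independent copies of $(X,A,Y)$ with $A\in\mathbb R^d$. Write $m_P(a,x)=\mathbb E_P(Y\mid A=a,X=x)$, and let $f_P(a\mid x)$ be the conditional treatment density. We call the law of $(X,A)$ the *design*. For a fixed measurable policy $\theta$, abbreviate $t=\theta(X)$. The target, assumed finite, is

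$$V_P=\mathbb E_P\,m_P(t,X).$$

NSXZ impose consistency, unconfoundedness, and continuity to identify $V_P$ with a mean potential outcome. Our upper bounds concern only the observed law. The laws in our lower bounds satisfy the causal conditions, with $Y(a)$ obtained by substituting $a$ for $A$ in the outcome equation.

Let $K$ be a bounded kernel supported on $[-1,1]^d$, with $\int K=1$ and $\int zK(z)\,dz=0$. Put $K_h(v)=h^{-d}K(v/h)$. Given references $\bar m$ and $\bar f$, the estimator is the sample average

$$\widehat V_h=\mathbb P_n\Big[\bar m(t,X)+\frac{K_h(A-t)}{\bar f(A\mid X)}\{Y-\bar m(A,X)\}\Big]. \tag{2.1}$$

The second summand is zero where the kernel vanishes. References fitted on an independent sample are treated as fixed by conditioning on that sample.

## 3 Theory

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. Derivatives are taken in $a$. Constants $C$ depend on the kernel and the fixed class parameters, but not on $P$, $r$, $h$, or the sample sizes.

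### 3.1 Local regularity

Fix $h_0>0$ and let $Q=[-h_0,h_0]^d$.

**Assumption 3.1** (Overlap). For almost every $x$, the set $\theta(x)+Q$ lies in the interior of the conditional treatment support. On this set, fixed jointly measurable versions of $m_P$ and $f_P$ are continuous in $a$, and $0<f_-\le f_P\le f_+<\infty$ for fixed constants $f_\pm$.

Whenever a Hessian $\nabla^2g$ appears, we require $\nabla g(\cdot,x)$ to be absolutely continuous along segments of $\theta(x)+Q$, with derivative given by the jointly measurable matrix $\nabla^2g$. Conditional moments also refer to fixed jointly measurable versions.

For references with $\bar f>0$ on the policy neighborhood, define the weighted error and the product error by

$$g_P=(\bar m-m_P)f_P/\bar f,\qquad B_P=\mathbb E_P\big[\{(\bar m-m_P)(1-f_P/\bar f)\}(t,X)\big].$$

The variance is controlled by

$$S_P^2=\mathbb E_P\,\bar m(t,X)^2+\sup_{v\in Q}\mathbb E_P\Big[\frac{f_P(t+v\mid X)}{\bar f(t+v\mid X)^2}\,\mathbb E_P\{(Y-\bar m(A,X))^2\mid A=t+v,X\}\Big].$$

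Assumption 3.3 of NSXZ implies a uniform bound on $S_P$.

### 3.2 Uniform risk and the curvature radius

Fix $c_h>0$ and put $h_{n,r}=h_0\wedge c_h(nr^2)^{-1/(d+4)}$, with $h_{n,0}=h_0$.

**Theorem 3.2** (Uniform upper bound; NSXZ, Theorem 3.6). *Suppose that Assumption 3.1 holds, that $S_P$ is bounded by a fixed constant, and that*

$$|B_P|\le\rho,\qquad \sup_{v\in Q}\mathbb E_P\|\nabla^2g_P(t+v,X)\|\le r. \tag{3.1}$$

*Then, for $0<h\le h_0$,*

$$\mathbb E_P(\widehat V_h-V_P)^2\le C\{\rho^2+r^2h^4+(nh^d)^{-1}+n^{-1}\}.$$

*At $h=h_{n,r}$ the risk is at most $C\{\rho^2+\mathfrak R_{n,d}(r)\}$.*

### 3.3 Minimax bounds

Fix $M,\sigma>0$ and $0\le r_{\max}<\infty$, and put $\bar r=1\vee r_{\max}$.

In the first model, $\theta\equiv0$, $h_0<1$, and $b$ is a known continuous function on $[-1,1]^d$. The class $\mathcal Q_d(r;b)$ consists of the laws

$$X\equiv0,\qquad A\sim\mathrm{Unif}([-1,1]^d),\qquad Y=b(A)+u(A)+\sigma\xi.$$

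Here $\xi$ is an independent standard normal variable, $|u|\le M$, $|\nabla u|\le M$, and $\nabla u$ is $r$-Lipschitz. The last condition says that $u$ is the $C^{1,1}$ representative of a $W^{2,\infty}$ function whose weak Hessian has operator norm at most $r$.

**Theorem 3.3** (Known reference; NSXZ, Theorem 3.7). *Let $\kappa=1\wedge(M/\bar r)$. For every $n\ge1$ and $r\in[0,r_{\max}]$,*

$$\kappa^2e^{-\kappa^2/\sigma^2}\,\mathfrak R_{n,d}(r)\le\inf_{\widetilde V}\sup_{P\in\mathcal Q_d(r;b)}\mathbb E_P(\widetilde V-V_P)^2\le C\,\mathfrak R_{n,d}(r).$$

*The estimator (2.1) attains the upper bound with $\bar m=b$, $\bar f=2^{-d}$, and any $h\le h_0$ of order $h_{n,r}$.*

In the second model, fix a basis $\phi(a,x)\in\mathbb R^q$ with $\phi_1\equiv1$ and with $\phi$, $\nabla\phi$, and $\nabla^2\phi$ bounded. Define

$$G_P=\mathbb E_P\,\phi\phi^\top,\qquad\beta_P=G_P^{-1}\mathbb E_P\,\phi Y,\qquad u_P=m_P-\phi^\top\beta_P,\qquad \varepsilon=Y-\phi^\top\beta_P.$$

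The class $\mathcal P_{\mathcal B}(r)$ contains the laws with known treatment density that satisfy Assumption 3.1 and the following conditions.

(a) The eigenvalues of $G_P$ lie in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$.

(b) The quantities $|\beta_P|$, $|u_P|$, and $|\nabla u_P|$ are at most $M$, and $\sup_{v\in Q}\mathbb E_P\|\nabla^2u_P(t+v,X)\|_{\rm F}^2\le r^2$.

(c) Both $\mathbb E_P\,\varepsilon^2$ and $\sup_{v\in Q}\mathbb E_P\{\mathbb E_P(\varepsilon^2\mid A=t+v,X)\}$ are at most $M^2$.

Using one constant $M$ loses nothing, since the results hold for every $M>0$. In place of (c), NSXZ require $\phi\varepsilon$ to be uniformly sub-Gaussian. We read this as

$$\mathbb E_P\{\exp(|\phi\varepsilon|^2/M^2)\mid A=a,X=x\}\le2\quad\text{for all }(a,x), \tag{3.2}$$

which implies (c). Proposition 3.5 shows that the theorem fails under the marginal reading.

On an independent pilot sample of size $N$, form $\widehat G=\mathbb P_N\phi\phi^\top$. Set $\widehat\beta=\widehat G^{-1}\mathbb P_N\phi Y$ if $\lambda_{\min}(\widehat G)\ge\lambda/2$, and $\widehat\beta=0$ otherwise.

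The lower bound of NSXZ uses the *cube design*: $X\equiv x_0$ and $A\sim\mathrm{Unif}([-1,1]^d)$, where $\theta(x_0)+Q\subset(-1,1)^d$. We say that the class *admits* this design if the design satisfies Assumption 3.1 and (a).

**Theorem 3.4** (Population projection; NSXZ, Theorem 3.8). *Take $\bar m=\phi^\top\widehat\beta$ and $\bar f=f_P$ in (2.1). For all $n,N\ge1$, $0<h\le h_0$, and $P\in\mathcal P_{\mathcal B}(r)$,*

$$\mathbb E_P(\widehat V_h-V_P)^2\le C\{(r^2+N^{-1})h^4+(nh^d)^{-1}+n^{-1}\}. \tag{3.3}$$

*If $N\asymp n$, the bandwidth $h_{n,\tilde r}$ with $\tilde r^2=r^2+N^{-1}$ gives risk at most $C\mathfrak R_{n,d}(r)$. If the class also admits the cube design, then, uniformly in $n\ge1$ and $r\in[0,r_{\max}]$,*

$$\inf_{\widetilde V}\sup_{P\in\mathcal P_{\mathcal B}(r)}\mathbb E_P(\widetilde V-V_P)^2\asymp\mathfrak R_{n,d}(r),$$

*where $\widetilde V$ may use all $n+N$ observations. The same conclusions hold for the subclass satisfying (3.2).*

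### 3.4 Scope of the hypotheses

The next result is not used to prove the three theorems. It shows that the design hypothesis can be dropped, whereas a marginal tail bound cannot replace the local moment in (c).

**Proposition 3.5.**

*(i) The lower bound in Theorem 3.4 holds whenever the class is nonempty, even with the design fixed at that of any one member.*

*(ii) Let $\theta\equiv0$, $\phi\equiv1$, and $r=1$, and suppose that the class admits the cube design. If (c) is replaced by $\mathbb E_P\exp(|\phi\varepsilon|^2/M^2)\le2$, then the ratio of the $n$-observation minimax risk to $\mathfrak R_{n,d}(1)$ tends to infinity.*

## 4 Conclusion

The two branches of the rate are the two bounds in (1.3) on the mean square of one function: its squared height and its Gaussian integral. That function has curvature at most $r$ and stays within $O(r)$ of a constant, so it serves in both models. The upper bounds need only a Taylor remainder and second moments. We have not sought sharp constants, and we do not revisit the inference or policy-learning results of NSXZ.

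## A Proofs and supporting calculations

Put $\tau=\mathfrak R_{n,d}(r)^{1/2}$ and $\ell=1\wedge(nr^2)^{-1/(d+4)}$, with $1/0=\infty$. By (1.1), we have $n\tau^2=(1\vee nr^2)^{d/(d+4)}$ and $\tau/r=(nr^2)^{-1/2}\vee(nr^2)^{-2/(d+4)}$. Therefore

$$n\tau^2\ell^d=1,\qquad \ell^2=1\wedge(\tau/r). \tag{A.1}$$

These identities serve both the upper and the lower bounds.

### A.1 Finite-sample risk

**Lemma A.1.** *Let $T(v)=g_P(t+v,X)-g_P(t,X)-v^\top\nabla g_P(t,X)$. Suppose that $S_P<\infty$ and*

$$\mathbb E_P|T(v)|\le r|v|^2/2\qquad(v\in Q). \tag{A.2}$$

*Then, for $0<h\le h_0$ and a constant $C$ depending only on $K$,*

$$\mathbb E_P(\widehat V_h-V_P)^2\le C\{B_P^2+r^2h^4+S_P^2(1+h^{-d})/n\}.$$

*Proof.* Let $W$ be the second summand in (2.1). The substitution $a=t+hz$ gives $\mathbb E_PW^2\le S_P^2h^{-d}\int K^2$. Thus $\operatorname{Var}\widehat V_h\le CS_P^2(1+h^{-d})/n$. The same substitution and the two moment conditions on $K$ give

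$$\mathbb E_P(W\mid X)=-\int K(z)g_P(t+hz,X)\,dz=-g_P(t,X)-\int K(z)T(hz)\,dz.$$

Since $(\bar m-m_P-g_P)(t,X)$ has mean $B_P$, the bias equals $B_P-\int K(z)\,\mathbb E_PT(hz)\,dz$. By (A.2), its absolute value is at most $|B_P|+Crh^2$. ∎

*Proof of Theorem 3.2.* Taylor's formula gives $T(v)=\int_0^1(1-s)\,v^\top\nabla^2g_P(t+sv,X)\,v\,ds$. Hence (3.1) implies (A.2), and Lemma A.1 gives the first claim. For the second, note that $h_{n,r}\asymp\ell$. By (A.1), every $h\asymp\ell$ satisfies

$$r^2h^4+(nh^d)^{-1}+n^{-1}\le C\tau^2. \tag{A.3}$$

This proves the second claim. ∎

### A.2 The Gaussian pair

**Lemma A.2.** *Let $r\le r_{\max}$, $t\in[-1,1]^d$, and $A\sim\mathrm{Unif}([-1,1]^d)$. The function $w$ in (1.2) satisfies*

$$|w|\vee|\nabla w|\le\bar r,\qquad\|\nabla^2w\|\le r,\qquad|w(A)-\tau|\le2dr,\qquad n\,\mathbb E\,w(A)^2\le1. \tag{A.4}$$

*Proof.* With $z=\sqrt{r/\tau}\,(a-t)$,

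$$\nabla w=-\sqrt{r\tau}\,z\,e^{-|z|^2/2},\qquad\nabla^2w=r\,(zz^\top-I)\,e^{-|z|^2/2}.$$

The first two bounds follow because $\tau\le\bar r$ and each of $1$, $|z|$, and $\big||z|^2-1\big|$ is at most $e^{|z|^2/2}$. The third follows from $0\le\tau-w(a)\le r|a-t|^2/2$. Finally, $\mathbb E\,w^2\le\tau^2$, and

$$\mathbb E\,w^2\le2^{-d}\int_{\mathbb R^d}w^2=\tau^2\Big(\frac{\pi\tau}{4r}\Big)^{d/2}\le\tau^2(\tau/r)^{d/2}.$$

By (A.1), the smaller of these two bounds is $\tau^2\ell^d=1/n$. ∎

**Lemma A.3.** *Fix a design and a function $w$ with $w(\theta(x),x)\equiv\tau$. Let $P_\pm$ be the laws with $Y=b(A)\pm\kappa w(A,X)+\sigma\xi$, where $\kappa>0$ and $\xi$ is an independent standard normal variable. Every estimator based on $n$ observations satisfies*

$$\max_\pm\mathbb E_{P_\pm}(\widetilde V-V_{P_\pm})^2\ge\kappa^2\tau^2\exp(-\kappa^2n\,\mathbb E\,w^2/\sigma^2).$$

*Proof.* Write $V_\pm$ for the targets, $R_\pm$ for the risks, and $p_\pm$ for the densities of the sample. Let $\alpha=\int\sqrt{p_+p_-}$ be their affinity. The triangle and Cauchy–Schwarz inequalities give

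$$|V_+-V_-|\,\alpha\le\int\big(|\widetilde V-V_+|+|\widetilde V-V_-|\big)\sqrt{p_+p_-}\le\sqrt{R_+}+\sqrt{R_-}. \tag{A.5}$$

Here $V_+-V_-=2\kappa\tau$. Integrating out the normal responses and applying Jensen's inequality,

$$\alpha=\big(\mathbb E\,e^{-\kappa^2w^2/(2\sigma^2)}\big)^n\ge\exp\{-\kappa^2n\,\mathbb E\,w^2/(2\sigma^2)\}.$$

Substitution in (A.5) proves the lemma. ∎

### A.3 The known reference

*Proof of Theorem 3.3.* The stated references give $B_P=0$, $g_P=-u$, and $S_P^2\le b(0)^2+2^d(M^2+\sigma^2)$. The Lipschitz gradient gives (A.2). Lemma A.1 and (A.3) therefore prove the upper bound.

By Lemma A.2 with $t=0$, both functions $u=\pm\kappa w$ are allowed in the class, and $n\,\mathbb E\,w^2\le1$. Lemma A.3 proves the lower bound. ∎

### A.4 The population-projection class

*Proof of Theorem 3.4: upper bound.* Put $\delta=\widehat\beta-\beta_P$. For every pilot sample,

$$|\delta|\le\frac2\lambda\Big(|\mathbb P_N\phi\varepsilon|+M\|\widehat G-G_P\|_{\rm F}\Big). \tag{A.6}$$

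Indeed, if $\lambda_{\min}(\widehat G)\ge\lambda/2$, then $\delta=\widehat G^{-1}\mathbb P_N\phi\varepsilon$ and the first term suffices. Otherwise $|\delta|=|\beta_P|\le M$ and $\|\widehat G-G_P\|_{\rm F}\ge\lambda/2$, so the second suffices. Both $\mathbb P_N\phi\varepsilon$ and $\widehat G-G_P$ are averages of independent centered variables with bounded second moments. Hence $\mathbb E_P|\delta|^2\le C/N$.

Given the pilot, $B_P=0$ and $g_P=\phi^\top\delta-u_P$. By (b), condition (3.1), and hence (A.2), holds with radius $r+C|\delta|$. Since $Y-\bar m=\varepsilon-\phi^\top\delta$, overlap and (c) give $S_P^2\le C(1+|\delta|^2)$. Applying Lemma A.1 and averaging over the pilot proves (3.3).

By (A.3), the risk at $h_{n,\tilde r}$ is at most $C\mathfrak R_{n,d}(\tilde r)$. Finally, $1\vee n\tilde r^2\le(1+n/N)(1\vee nr^2)$, so $\mathfrak R_{n,d}(\tilde r)\le(1+n/N)\,\mathfrak R_{n,d}(r)$.

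*Proof of Theorem 3.4: lower bound.* Take the cube design, and define $\tau$ and $w$ with sample size $n+N$ and $t=\theta(x_0)$. Let $Y=\kappa\{\pm w(A)+\xi\}$, with $\kappa>0$ to be chosen. Because $\phi_1\equiv1$,

$$\beta_P=\pm\kappa\{(\tau,0,\dots,0)^\top+\gamma\},\qquad u_P=\pm\kappa(w-\tau-\phi^\top\gamma),\qquad\gamma=G_P^{-1}\mathbb E\{\phi\,(w-\tau)\}.$$

The third bound in (A.4) gives $|\gamma|\le Cr$. The first two then give $\|\nabla^2u_P\|_{\rm F}\le C\kappa r$ and bound $|\beta_P|$, $|u_P|$, and $|\nabla u_P|$ by $C\kappa$. Also $|\phi\varepsilon|\le C\kappa(1+|\xi|)$. For a small $\kappa$ independent of $n$ and $r$, both laws therefore belong to $\mathcal P_{\mathcal B}(r)$ and satisfy (3.2).

Lemma A.3, with $b=0$ and $\sigma=\kappa$, bounds the minimax risk below by

$$e^{-1}\kappa^2\,\mathfrak R_{n+N,d}(r)\ge e^{-1}\kappa^2\,\frac{n}{n+N}\,\mathfrak R_{n,d}(r).$$

Since $N\asymp n$, this completes the proof. ∎

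### A.5 Scope of the hypotheses

In this subsection, $n$ denotes the total number of observations.

*Proof of Proposition 3.5(i).* Fix the design of a member of the class, and define $w(a,x)$ by (1.2) with $t=\theta(x)$. The first two bounds in (A.4) do not depend on the design. The preceding proof therefore applies once $|w-\tau|\le r$ and $n\,\mathbb E\,w^2\le C$.

If $nr^2\le1$, replace $r$ by zero in (1.2). This leaves $\tau$ unchanged and gives $w\equiv n^{-1/2}$, which has both properties.

Otherwise $\tau=r\ell^2\le r$, so $|w-\tau|\le r$. The distance $D=|A-\theta(X)|$ satisfies $P(D\le s)\le Cs^d$, by overlap for $s\le h_0$ and trivially for $s>h_0$. Consequently,

$$\mathbb E\,w^2=\tau^2\int_0^\infty e^{-y}P(D\le\ell\sqrt y)\,dy\le C\tau^2\ell^d=C/n.\qquad∎$$

*Proof of Proposition 3.5(ii).* Use the cube design and set $s(a)=\{1+\log(1/|a|_\infty)\}^{1/2}$, with $s(0)=1$. Then $P\{s(A)^2>1+y\}=e^{-dy}$ for $y\ge0$. Let $\zeta$ be independent of $A$, with density $p(y)=\cos^2(\pi y/2)$ on $[-1,1]$. For fixed $L\ge1$, consider

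$$Y=\kappa\{\pm w_L(A)+s(A)\zeta\},\qquad w_L(a)=L\tau\,e^{-|a|^2/(2L\tau)},\qquad\tau=n^{-2/(d+4)}.$$

Once $L\tau\le1$, the function $w_L$ and its first two derivatives have norm at most one, and $|\varepsilon|\le\kappa\{1+s(A)\}$. Both laws then belong to the modified class for some $\kappa>0$ independent of $L$ and $n$.

Put $\mu=w_L(A)/s(A)$. The function $\sqrt p$ is absolutely continuous on $\mathbb R$, with $\int\{(\sqrt p)'\}^2=\pi^2/4$. The affinity of the two samples thus satisfies

$$1-\alpha\le\frac n2\,\mathbb E\int\big\{\sqrt{p(y-\mu)}-\sqrt{p(y+\mu)}\big\}^2dy\le\frac{\pi^2}2\,n\,\mathbb E\mu^2.$$

Since $n\tau^{2+d/2}=1$, rescaling and dominated convergence give

$$n\,\mathbb E\mu^2=2^{-d}L^{2+d/2}\int_{|z|_\infty\le(L\tau)^{-1/2}}\frac{e^{-|z|^2}}{s(\sqrt{L\tau}\,z)^2}\,dz\longrightarrow0.$$

Hence $\alpha\to1$. The targets are $\pm\kappa L\tau$, and (A.5) holds for any two laws. The minimax risk divided by $\tau^2$ therefore has lower limit at least $\kappa^2L^2$. As $L$ is arbitrary, the ratio diverges. ∎

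## References

Alexis Derumigny and Johannes Schmidt-Hieber. Lower bounds for the trade-off between bias and mean absolute deviation. *arXiv preprint arXiv:2303.11706*, 2023.

David L. Donoho and Richard C. Liu. Geometrizing rates of convergence, II. *The Annals of Statistics*, 19(2):633–667, 1991.

R. Z. Hasminskii and I. A. Ibragimov. On a lower bound for moments of point estimators. *The Annals of Statistics*, 3(1):228–233, 1975.

Nathan Kallus and Masatoshi Uehara. Doubly robust off-policy value and gradient estimation for deterministic policies. In *Advances in Neural Information Processing Systems*, volume 33, pages 10420–10430, 2020.

Nathan Kallus and Angela Zhou. Policy evaluation and optimization with continuous treatments. In *Proceedings of the Twenty-First International Conference on Artificial Intelligence and Statistics*, pages 1243–1251, 2018.

Lucien Le Cam. Convergence of estimates under dimensionality restrictions. *The Annals of Statistics*, 1(1):38–53, 1973.

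Hongseok Namkoong, Isaac Scheinfeld, Yunbei Xu, and Shunri Zheng. Curvature-adaptive doubly robust estimation for continuous treatments. Manuscript.

Jerome Sacks and Donald Ylvisaker. Linear estimation for approximately linear models. *The Annals of Statistics*, 6(5):1122–1137, 1978.

Charles J. Stone. Optimal rates of convergence for nonparametric estimators. *The Annals of Statistics*, 8(6):1348–1360, 1980.

Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Elliot H. Young. The augmented van Trees inequality. *arXiv preprint arXiv:2603.04686*, 2026.
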